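\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\K}{\boldsymbol{K}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\begin{document}
\title{When Can Aggregated Observations Improve on the Sample Mean?\\
Necessary and Sufficient Conditions for the Multivariate Hypergeometric and Multinomial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
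\maketitle

\begin{abstract}
We estimate multivariate hypergeometric or multinomial parameters under an arbitrary quadratic loss, using one sample classified by cell and a second sample classified only by subgroup.
The loss assigns a convex polytope to each subgroup.
If the first sample has at least two members, the standard estimator, which ignores the second sample, is admissible if and only if all the polytopes coincide.
When the total sample size exceeds the number of subgroups, we identify exactly the populations at which a dominating estimator can reduce the risk.
One estimator dominates in finite samples and asymptotically gains, at all of these populations, as much as the difference estimator based on the true subgroup means.
Unbiased estimators obey a different criterion: one of them dominates if and only if some of the polytopes, no more numerous than the sampled individuals, have empty intersection.
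\end{abstract}

\section{Introduction}
\label{sec:introduction}
Cell counts in a simple random sample from a finite population follow the multivariate hypergeometric distribution, whose decision theory goes back to Hodges and Lehmann (1950), Trybula (1958) and Wilczynski (1985).
It is often cheaper to learn the broad subgroup of an individual than to learn its cell, and since Neyman (1938) surveys have combined observations of the two kinds.
The coarse observations are well known to reduce asymptotic variance.
It is much less clear whether they can be used without increasing the risk at some population.

Hamura (2021, 2022a, 2022b) studied this question for particular Bayes estimators in Poisson, multinomial and multivariate hypergeometric models.
The last of these papers is our starting point.
It takes a population of size $K$, a fully classified sample of size $L$ and an aggregated sample of size $L'$.
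Under the symmetric multinomial prior and the unweighted sum of squared errors, the Bayes estimator based on both samples is shown to dominate the one based on the first when $2L+L'\ge K$, and this condition is necessary when the subgroups can be of equal size.
The same question arises in semi-supervised estimation of a mean.
There, Zhang, Brown and Cai (2019) and Angelopoulos, Duchi and Zrnic (2023) obtained asymptotic improvements on the sample mean, but Mani, Xu, Lipton and Oberst (2025) showed that the latter procedure can be worse than the sample mean in finite samples.
Minimax results are given by Erol, Sula and Zheng (2023) for partially classified multinomial data and by Aronow and Lopatto (2026) for finite populations with bounded outcomes.

In the other direction, Joshi (1965, 1977) proved that the sample mean is admissible under any sampling design when the individual values are unrestricted.
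The stepwise Bayes argument of Meeden and Ghosh (1983) gives the same conclusion when all individuals have the same finite set of possible values.
These results suggest that auxiliary information always has a finite-sample cost.

In this paper, we decide the question over the class of all estimators and for every quadratic loss.
Such a loss attaches a vector to each cell, and the problem becomes that of estimating the population mean of these vectors.
Let $C_i$ be the convex hull of the vectors in the $i$th of the $m$ subgroups.
For every $L\ge2$, $L'\ge1$ and $L+L'\le K\le\infty$, we prove that
\[
\text{the sample mean is admissible}\quad\Longleftrightarrow\quad C_1=\dots=C_m .
\]
Thus any difference between the hulls, together with a single aggregated observation, overturns the classical conclusion.
We then prove a dichotomy for individual populations.
At each population, either every dominating estimator coincides with the sample mean, or the whole asymptotic gain from double sampling is available at no cost anywhere else.
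A geometric condition tells which case occurs.
We also give exact criteria for domination by unbiased estimators and for admissibility of the Bayes estimators used by Hamura (2022b).
To our knowledge, these characterizations are new, apart from the classical case of a common set of values.

\section{The Problem}
\label{sec:problem}
Let $m\ge2$ and let $\Zc=\{(i,j)\mid 1\le i\le m,\ 1\le j\le n_i\}$ be the set of cells, where $(i,j)$ belongs to subgroup $i$.
Let $L,L'\ge1$ and $N=L+L'\le K$.
A population of size $K$ with cell counts $\K=(K_z)_{z\in\Zc}$ is identified with the probability vector $p=\K/K$.
Let $Z_1,\dots,Z_K$ be the cells of its members in uniformly random order, and let $G_t$ be the subgroup of $Z_t$.
We observe
\[
X_z=\sum_{t=1}^{L}1(Z_t=z),\quad z\in\Zc,\qquad\qquad Y_i=\sum_{t=L+1}^{N}1(G_t=i),\quad i=1,\dots,m,
\]
and write $X_{i,\cdot}=\sum_jX_{(i,j)}$.
This is the model of Hamura (2022b).
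We also allow $K=\infty$, with $1/K=0$.
In that case $p$ is any probability vector on $\Zc$ and $Z_1,Z_2,\dots$ are independent with law $p$.
Put
\[
\phi=\frac LK,\qquad \lambda=\frac1L-\frac1K,\qquad\text{so that}\qquad \frac1{L(L+1)}\le\lambda\le\frac1L .
\]

Given known vectors $f_z\in\mathbb R^d$, we estimate $\mu=\mu(p)=\sum_zp_zf_z$ with risk $R(\delta,p)=E\|\delta-\mu\|^2$.
This is equivalent to estimating $\K$ under the loss $(\widehat{\K}-\K)^\top W(\widehat{\K}-\K)$, where $W_{z,z'}=\ip{f_z}{f_{z'}}$.
Every nonnegative definite $W$ arises in this way.
With $F_t=f_{Z_t}$, the standard estimator $K\X/L$ corresponds to the sample mean $\Fb=L^{-1}\sum_{t=1}^LF_t$.

We say that $\delta$ is \emph{no worse} than $\hat\mu$ if $R(\delta,p)\le R(\hat\mu,p)$ for all $p$.
It \emph{dominates} $\hat\mu$ if, in addition, the inequality is strict for some $p$.
Note that
\begin{align}
R(\hat\mu+h,p)-R(\hat\mu,p)=E\big[\|h\|^2+2\ip{h}{\hat\mu-\mu}\big]. \label{eq:diff}
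\end{align}
We may let an estimator $\delta$ depend on the ordered data $Z_1,\dots,Z_L,G_{L+1},\dots,G_N$.
Indeed, its average $\bar\delta$ over the orderings of each sample is a function of $(\X,\Y)$, has the same mean, and has risk $R(\delta,p)-E\|\delta-\bar\delta\|^2$.

For each subgroup $i$ and each nonempty set $S$ of subgroups, let
\[
V_i=\{f_{(i,j)}\mid 1\le j\le n_i\},\qquad C_i=\conv V_i,\qquad D_S=\conv\bigcap_{i\in S}V_i .
\]
Then $D_S\subset\bigcap_{i\in S}C_i$, and either set may be empty.
Suppose that the cells $z_1,\dots,z_s$ lie in distinct subgroups, which form the set $S$.
We call $(z_1,\dots,z_s)$
\[
\text{a \emph{witness} if } f_{z_1}\notin D_S,\qquad\quad \text{a \emph{strong witness} if } \bigcap_{i\in S}C_i=\emptyset .
\]
A strong witness is a witness, and every witness has length $2\le s\le m$.
A population \emph{contains} $(z_1,\dots,z_s)$ if $p_{z_1},\dots,p_{z_s}>0$.
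Thus $p$ contains no witness exactly when the vectors of all its occupied cells lie in $D_S$, where $S$ is the set of its occupied subgroups.

\section{Bayesian Estimators}
\label{sec:estimator}
For $K<\infty$, the Bayes estimator of $\mu$ based on $\X$ alone under a multinomial prior for $\K$ is
\[
\hat\mu_c=\phi\Fb+(1-\phi)c,
\]
where $c$ is the prior mean of $\mu$ (Hamura (2022b), Proposition 3.1).
The sample mean is instead obtained from a succession of Dirichlet-type priors.
The next proposition collects the cases in which $\Y$ is of no use.
Its proof adapts the stepwise Bayes method of Johnson (1971), Hsuan (1979), Brown (1981) and Meeden and Ghosh (1983) to subgroups with different sets of values.

\begin{prp}
\label{prp:bayes}
\hfill
\begin{itemize}
\item[{\rm(i)}] If $\delta$ is no worse than $\Fb$, then $\delta=\Fb$ almost surely under every population that contains no witness.
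\item[{\rm(ii)}] If $\delta$ is unbiased and no worse than $\Fb$, then $\delta=\Fb$ at every sample point for which the set $S$ of subgroups seen in either sample satisfies $\bigcap_{i\in S}C_i\ne\emptyset$.
\item[{\rm(iii)}] If $K<\infty$ and $c\in\bigcap_{i=1}^mC_i$, then $\hat\mu_c$ is admissible.
\end{itemize}
\end{prp}

\noindent
{\bf Proof.} \ \ Let $\hat\mu$ be $\Fb$ or $\hat\mu_c$, and suppose that $\hat\mu+h$ is no worse than $\hat\mu$.
In each part we shall choose a set $S$ of subgroups and disjoint sets $\Bc$ and $\Ec$ of cells in these subgroups, with $\Bc$ meeting every subgroup in $S$.
Let $\Xc$ be the set of sample points $(\x,\y)$ with $\x$ supported on $\Bc\cup\Ec$ and $\y$ supported on $S$.
Our aim is to show that $h=0$ on $\Xc$.

Suppose otherwise, and write $\Ec=\{z_1,\dots,z_e\}$, where $e=0$ is allowed.
Let $b$ be the lexicographically smallest restriction $\x|_\Ec$ among the points of $\Xc$ at which $h\ne0$, and let $r=\sum_{z\in\Ec}b_z\le L$.
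For a probability vector $\pi$ on $\Bc$, let $E_\pi^b$ denote expectation when $\X-b$ is multinomial with parameters $L-r$ and $\pi$, and $\Y$ records the subgroups of $L'$ further independent draws from $\pi$.
Call $\pi$ \emph{balanced} if each subgroup in $S$ has positive probability and conditional mean $\mu(\pi)$ under $\pi$.
We claim that
\begin{align}
&E_\pi^b\big[\|h\|^2+2\ip{h}{\hat\mu-\phi\Fb-(1-\phi)\mu(\pi)}\big]\le0\quad\text{for every balanced }\pi, \label{eq:red1}\\
&E_\pi^b[h]=0\quad\text{for every }\pi,\text{ provided that }E[h]=0\text{ under every population.} \label{eq:red2}
\end{align}

If $K<\infty$, form a random population from the $r$ individuals described by $b$ and $K-r$ independent draws from $\pi$.
By the choice of $b$, we have $h=0$ unless all $r$ individuals fall in the first sample.
This event has positive probability, and conditionally on it the data have the law that defines $E_\pi^b$.
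If $\pi$ is balanced, then given this event and the data, each of $F_{L+1},\dots,F_K$ has mean $\mu(\pi)$.
The conditional mean of $\mu$ is therefore $\phi\Fb+(1-\phi)\mu(\pi)$.
Averaging (\ref{eq:diff}) and $E[h]$ over the random population proves the claim.

If $K=\infty$, give mass $\varepsilon^{(L+1)^{e-k}}$ to $z_k$ for $k=1,\dots,e$, and distribute the remaining mass according to $\pi$.
As $\varepsilon\to0$, the probability that $\X|_\Ec=b'$ is asymptotic to a positive multiple of $\varepsilon$ raised to the power $\sum_kb'_{z_k}(L+1)^{e-k}$.
This power increases strictly in the lexicographic order of $b'$.
Divide (\ref{eq:diff}) and $E[h]$ by $P(\X|_\Ec=b)$ and let $\varepsilon\to0$.
The terms with $b'$ smaller than $b$ are zero and those with $b'$ larger than $b$ tend to zero, which proves the claim in this case too.

For part (i), let $S$ be the set of occupied subgroups of a population that contains no witness.
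Then $U=\bigcap_{i\in S}V_i$ is nonempty.
For $i\in S$ and $v\in U$, choose a cell $z(i,v)$ in subgroup $i$ whose vector is $v$.
Let $\Bc$ consist of these cells, and let $\Ec$ consist of the other cells in the subgroups of $S$ whose vectors lie in $D_S$.
All samples from the population belong to $\Xc$.
For $z\in\Ec$, write $f_z=\sum_{v\in U}w_{z,v}v$ as a convex combination, and put
\[
\alpha_v=\sum_{z\in\Ec}b_zw_{z,v},\qquad x(v)=\sum_{i\in S}x_{z(i,v)},\qquad T(\x)=\{v\in U\mid\alpha_v+x(v)>0\}.
\]
Let $T$ be minimal under inclusion among the sets $T(\x)$ arising from points of $\Xc$ with $\x|_\Ec=b$ and $h\neq0$.
For a positive probability vector $\theta$ on $T$, the distribution with mass $\theta_v/|S|$ at $z(i,v)$, $i\in S$, $v\in T$, is balanced.
By the minimality of $T$, inequality (\ref{eq:red1}) becomes
\[
\sum a(\x,\y)\Big(\prod_{v\in T}\theta_v^{x(v)}\Big)\Big\{\|h\|^2+2(1-\phi)\Big\langle h,\ \Fb-\sum_{v\in T}\theta_vv\Big\rangle\Big\}\le0 .
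\]
Here the sum is over the points of $\Xc$ with $\x|_\Ec=b$ and $T(\x)=T$, and the numbers $a(\x,\y)>0$ do not depend on $\theta$.
Multiply by $\prod_{v\in T}\theta_v^{\alpha_v-1}$ and integrate over the simplex, which is a single point if $|T|=1$.
Each weight is then proportional to a proper Dirichlet density, under which $\sum_v\theta_vv$ has mean $\sum_v\{\alpha_v+x(v)\}v/L=\Fb$.
The inner products vanish, so $h=0$ at every point in the sum.
This contradicts the choice of $T$.

For part (ii), take $c\in\bigcap_{i\in S}C_i$.
For each $i\in S$, choose a distribution on the cells of subgroup $i$ with mean $c$, and let $\pi$ be the average of these distributions.
Let $\Bc$ be the support of $\pi$, and let $\Ec$ consist of all other cells in the subgroups of $S$.
For $\xi\in\mathbb R^d$ and small $|\varepsilon|$, the numbers $\pi_z(1+\varepsilon\ip{\xi}{f_z-c})$ form a distribution with the same subgroup probabilities as $\pi$.
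Applying (\ref{eq:red2}) to it and differentiating at $\varepsilon=0$ gives
\[
E_\pi^b\Big[h\,\Big\langle\xi,\ \sum_{z\in\Bc}X_z(f_z-c)\Big\rangle\Big]=0 .
\]
Since $\xi$ is arbitrary and $E_\pi^b[h]=0$, we obtain $E_\pi^b\ip{h}{\Fb-c}=0$.
Hence $E_\pi^b\|h\|^2=0$ by (\ref{eq:red1}).
Every point of $\Xc$ with $\x|_\Ec=b$ has positive probability under this law, so we have a contradiction.

For part (iii), take $S=\{1,\dots,m\}$ and define $\pi$, $\Bc$ and $\Ec$ as in part (ii).
Then $\Xc$ is the whole sample space, and (\ref{eq:red1}) reads $E_\pi^b\|h\|^2\le0$, which gives the same contradiction.
\hfill$\Box$

\section{Dominance}
\label{sec:dominance}
We now show that Proposition \ref{prp:bayes} describes the only obstructions.
Let $\Pi_C$ be the Euclidean projection onto a nonempty compact convex set $C$, and put $u_k(v)=v-\Pi_{C_k}v$.
Below, $\kappa$ denotes a positive constant that depends only on the array $(f_z)_{z\in\Zc}$.

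\begin{thm}
\label{thm:main}
Suppose that $L\ge2$.
Then $\Fb$ is admissible if and only if $C_1=\dots=C_m$.
If the hulls are not all equal, $\Fb$ is dominated by
\begin{align}
\delta_0=\Fb-\frac\lambda9\sum_{z\in\Zc}\sum_{k=1}^m\frac{X_z}{L}\Big\{2(1-\phi)\frac{Y_k}{L'}+(2\phi-1)\frac{X_{k,\cdot}}{L-1}\Big\}u_k(f_z), \label{eq:explicit}
\end{align}
and $R(\delta_0,p)\le R(\Fb,p)-(\lambda^2/9)E\|u_{G_2}(F_1)\|^2$ for all $p$.
\end{thm}

\begin{thm}
\label{thm:populations}
Suppose that $L\ge2$ and $N\ge m+1$.
There is an estimator $\delta_1$ such that, for all $p$,
\begin{align}
R(\delta_1,p)\le R(\Fb,p)-\kappa\lambda^2\omega(p),\qquad \omega(p)=\sum_{s=2}^{\min\{m,N\}}P\big((Z_1,\dots,Z_s)\text{ is a witness}\big). \label{eq:slack}
\end{align}
Consequently, some estimator no worse than $\Fb$ has strictly smaller risk at $p$ if and only if $p$ contains a witness.
\end{thm}

\begin{thm}
\label{thm:unbiased}
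For any $L,L'\ge1$, an unbiased estimator dominating $\Fb$ exists if and only if $\bigcap_{i\in S}C_i=\emptyset$ for some $S$ with $|S|\le N$.
Moreover, some unbiased estimator satisfies {\rm(\ref{eq:slack})} with strong witnesses in place of witnesses.
\end{thm}

\begin{thm}
\label{thm:multinomial}
Suppose that $K<\infty$.
For any $L,L'\ge1$, the estimator $\hat\mu_c$ is admissible if and only if $c\in\bigcap_{i=1}^mC_i$.
\end{thm}

For a scalar mean, Theorem \ref{thm:main} says that $\Fb$ is admissible exactly when all subgroups have the same smallest and the same largest possible value.
If the ranges differ but share a point, every dominating estimator is biased, by Theorem \ref{thm:unbiased}.
For example, if $V_1=\{0,2\}$ and $V_2=\{1,3\}$, then $D_{\{1,2\}}=\emptyset$.
A biased estimator therefore improves on $\Fb$ at every population in which both subgroups occur, although no unbiased estimator dominates $\Fb$.

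For the column totals of a two-way table whose rows are the subgroups, $\Fb$ is admissible if every row has the same possible columns.
A single structural zero in an otherwise complete table makes it inadmissible.
If $N\ge\min\{m,d+1\}$, Helly's theorem reduces the condition of Theorem \ref{thm:unbiased} to $\bigcap_{i=1}^mC_i=\emptyset$.
If $W$ is positive definite, the hulls are pairwise disjoint.
Hence the threshold $2L+L'\ge K$ of Hamura (2022b) reflects the particular pair of estimators compared there, and is not needed for an improvement to exist.

The assumption $L\ge2$ cannot be removed from Theorem \ref{thm:main}.
Take $L=L'=1$, $K=\infty$, and three cells with $V_1=\{0,1\}$ and $V_2=\{0\}$.
By Proposition \ref{prp:bayes}(i), an estimator no worse than $F_1$ can differ from it only on the event $\{F_1=1,G_2=2\}$, say by $\eta$.
The risk difference is the probability of this event times $\eta^2+2\eta(1-\mu)$.
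Letting $\mu\to1$ forces $\eta=0$.

The proofs of the first two theorems rest on the following lemma.
The idea is to evaluate one kernel twice, moving a single individual from the second sample to the first.
A suitable combination of the two evaluations removes the unknown $\mu$ from the cross term in (\ref{eq:diff}).

\begin{lem}
\label{lem:transfer}
Let $L\ge2$ and $2\le s\le N-1$.
Let $\psi:\Zc^s\to\mathbb R^d$ be symmetric in its last $s-1$ arguments and depend on them only through their subgroups.
Put $\Psi=\psi(Z_1,\dots,Z_s)$ and $\Gamma(p)=E\ip{\Psi}{F_1-F_2}$.
If $\Gamma(p)\ge E\|\Psi\|^2$ for all $p$, then there is an estimator $\delta$ with
\[
R(\delta,p)\le R(\Fb,p)-\frac{\lambda^2}{(2s-1)^2}\Gamma(p)\qquad\text{for all }p.
\]
\end{lem}

\noindent
{\bf Proof.} \ \ Let $r=\min\{L,s\}-1$.
Then $r\ge1$, $r+1\le L$ and $1\le s-r\le L'$, so the variables
\[
H_k=\psi(Z_1,\dots,Z_k,Z_{L+1},\dots,Z_{L+s-k}),\qquad k=r,\,r+1,
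\]
are observable.
Put $\gamma_t=E\ip{\Psi}{F_t-F_{s+1}}$, so that $\gamma_2=\dots=\gamma_s$ and $\Gamma(p)=\gamma_1-\gamma_2$.
If $K<\infty$, then
\[
\Fb-\mu=\lambda\sum_{t=1}^LF_t-\frac1K\sum_{t=L+1}^KF_t ,
\]
and the $K$ coefficients sum to zero.
By exchangeability,
\begin{align}
E\ip{H_k}{\Fb-\mu}=\lambda\gamma_1+\Big\{(k-1)\lambda-\frac{s-k}K\Big\}\gamma_2=\lambda\Gamma(p)+\frac{k-s\phi}L\gamma_2 . \label{eq:cross}
\end{align}
If $K=\infty$, the same identity follows from independence.
Now let
\[
H=(r+1-s\phi)H_r+(s\phi-r)H_{r+1}.
\]
By (\ref{eq:cross}), $E\ip{H}{\Fb-\mu}=\lambda\Gamma(p)$.
Since $1\le r\le s-1$ and $0\le s\phi\le s$, the absolute values of the two coefficients sum to at most $2s-1$.
Each $H_k$ has the law of $\Psi$, and so $E\|H\|^2\le(2s-1)^2\Gamma(p)$.
By (\ref{eq:diff}), the estimator $\delta=\Fb-\lambda H/(2s-1)^2$ has the stated property.
\hfill$\Box$

\bigskip
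\noindent
{\bf Proof of Theorem \ref{thm:main}.} \ \ If all the hulls equal $C$, every vertex of $C$ belongs to every $V_i$.
Then $D_S=C$ for all $S$, there are no witnesses, and $\Fb$ is admissible by Proposition \ref{prp:bayes}(i).

For the converse, apply Lemma \ref{lem:transfer} with $s=2$ and $\Psi=u_{G_2}(F_1)$.
Since $F_2\in C_{G_2}$, the defining inequality of the projection gives
\[
\ip{\Psi}{F_1-F_2}=\|\Psi\|^2+\ip{\Psi}{\Pi_{C_{G_2}}F_1-F_2}\ge\|\Psi\|^2 .
\]
The resulting estimator is
\[
\Fb-\frac\lambda9\big\{2(1-\phi)u_{G_{L+1}}(F_1)+(2\phi-1)u_{G_2}(F_1)\big\}.
\]
Its average over orderings is (\ref{eq:explicit}), because $u_k(f_z)=0$ when $z$ is in subgroup $k$.
This proves the risk bound.
If the hulls are not all equal, then $f_z\notin C_k$ for some $z$ and $k$.
The improvement is strict at any population in which both the cell $z$ and the subgroup $k$ are occupied.
\hfill$\Box$

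\bigskip
\noindent
{\bf Proof of Theorem \ref{thm:populations}.} \ \ Fix $S$ with $s=|S|\ge2$, and write $D=D_S$ and $V=\bigcup_iV_i$.
We first construct $u:V\to\mathbb R^d$ that vanishes on $V\cap D$ and satisfies
\begin{align}
\ip{u(v)-u(w)}{v-w}>0\quad\text{whenever }v\ne w\text{ and }\{v,w\}\not\subset D. \label{eq:monotone}
\end{align}
If $D=\emptyset$, take $u(v)=v$.
Otherwise let $\tilde u(v)=v-\Pi_Dv$ and $u(v)=\tilde u(v)+\varepsilon v1(v\notin D)$.
The projection inequality implies that
\[
\ip{\tilde u(v)-\tilde u(w)}{v-w}\ge\|\tilde u(v)-\tilde u(w)\|^2 .
\]
As $V$ is finite, we can choose $\varepsilon>0$ so small that (\ref{eq:monotone}) holds for all pairs with $\tilde u(v)\ne\tilde u(w)$.
For the remaining pairs in (\ref{eq:monotone}), neither point is in $D$, and the inner product is $\varepsilon\|v-w\|^2>0$.

Let $\chi$ be the indicator of the event $\{G_1,\dots,G_s\}=S$, and let $\omega_S(p)=E[\chi1(F_1\notin D)]$.
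By exchangeability,
\[
E\big[\chi\ip{u(F_1)}{F_1-F_2}\big]=\frac1{s(s-1)}E\Big[\chi\sum_{1\le k<l\le s}\ip{u(F_k)-u(F_l)}{F_k-F_l}\Big].
\]
Every term of the sum is nonnegative.
If $\chi=1$ and $F_1\notin D$, then $F_l\ne F_1$ for some $l\le s$, because a common value would belong to $\bigcap_{i\in S}V_i\subset D$.
By (\ref{eq:monotone}), there are therefore constants $a_1,a_2>0$, depending only on $(f_z)$, such that
\[
E\big[\chi\ip{u(F_1)}{F_1-F_2}\big]\ge a_1\omega_S(p),\qquad E\big[\chi\|u(F_1)\|^2\big]\le a_2\omega_S(p).
\]
Since $s\le m\le N-1$, Lemma \ref{lem:transfer} applies to $\Psi=(a_1/a_2)\chi u(F_1)$.
It gives an estimator that reduces the risk by at least a constant multiple of $\lambda^2\omega_S(p)$.
Let $\delta_1$ be the average of these estimators over all $S$ with $|S|\ge2$.
Convexity of the loss and $\sum_S\omega_S=\omega$ yield (\ref{eq:slack}).
Finally, $\omega(p)>0$ exactly when $p$ contains a witness, so the last assertion follows from Proposition \ref{prp:bayes}(i).
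\hfill$\Box$

\bigskip
\noindent
{\bf Proof of Theorem \ref{thm:unbiased}.} \ \ A sample point involves at most $N$ subgroups, so necessity follows from Proposition \ref{prp:bayes}(ii).

Suppose that $s=|S|\le N$ and $\bigcap_{i\in S}C_i=\emptyset$.
The compact convex set $\prod_{i\in S}C_i$ does not meet the subspace $\{(v,\dots,v)\mid v\in\mathbb R^d\}$.
By strict separation, there are vectors $\xi_i$, $i\in S$, such that
\[
\sum_{i\in S}\xi_i=0,\qquad\sum_{i\in S}\ip{\xi_i}{v_i}\ge1\quad\text{whenever }v_i\in C_i\text{ for all }i\in S.
\]
Set $\xi_i=0$ for $i\notin S$.
Choose a set $I\subset\{1,\dots,N\}$ of size $s$ that contains $1$ and $L+1$.
Let $\chi$ be the indicator of the event $\{G_t\mid t\in I\}=S$, and put $H=\chi(\xi_{G_1}-\xi_{G_{L+1}})$.
Interchanging $Z_1$ and $Z_{L+1}$ changes the sign of $H$ and subtracts $(F_1-F_{L+1})/L$ from $\Fb$.
Hence $E[H]=0$ and
\begin{align*}
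E\ip{H}{\Fb-\mu}&=\frac1{2L}E\big[\chi\ip{\xi_{G_1}-\xi_{G_{L+1}}}{F_1-F_{L+1}}\big]\\
&=\frac1{Ls(s-1)}E\Big[\chi\sum_{k,l\in I,\ k<l}\ip{\xi_{G_k}-\xi_{G_l}}{F_k-F_l}\Big]\\
&=\frac1{L(s-1)}E\Big[\chi\sum_{k\in I}\ip{\xi_{G_k}}{F_k}\Big]\ge\frac{E[\chi]}{L(s-1)} .
\end{align*}
Also $E\|H\|^2\le4E[\chi]\max_i\|\xi_i\|^2$.
For a small $\varepsilon>0$ depending only on $(f_z)$, the unbiased estimator $\Fb-\varepsilon H/L$ thus reduces the risk by at least $\varepsilon E[\chi]/\{L^2(s-1)\}$.
This is positive when all subgroups in $S$ are occupied.
Averaging over all such $S$ and using $\lambda\le1/L$ proves the last assertion.
If there is no such $S$, that assertion holds for $\Fb$ itself.
\hfill$\Box$

\bigskip
\noindent
{\bf Proof of Theorem \ref{thm:multinomial}.} \ \ Sufficiency is Proposition \ref{prp:bayes}(iii).
Suppose that $c\notin C_k$, and let $\xi=u_k(c)\ne0$, $q=P(G_1=k)$ and
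\[
H=\big\{(K-L)1(G_{L+1}=k)-(K-L-1)1(G_1=k)\big\}\xi .
\]
We have $\hat\mu_c-\mu=K^{-1}\sum_{t>L}(c-F_t)$.
In $E\ip{H}{\hat\mu_c-\mu}$, the terms that involve two distinct individuals cancel by exchangeability.
This leaves
\[
E\ip{H}{\hat\mu_c-\mu}=(1-\phi)E\big[1(G_1=k)\ip{\xi}{c-F_1}\big]\ge(1-\phi)q\|\xi\|^2 .
\]
Since $E\|H\|^2\le4(K-L)^2q\|\xi\|^2$, the estimator $\hat\mu_c-\varepsilon H$ dominates $\hat\mu_c$ for small $\varepsilon>0$.
\hfill$\Box$

\bigskip
Theorem \ref{thm:main} extends to semi-supervised estimation with arbitrary covariates.
Let $g$ range over a standard Borel space, and let the $V_g$ be nonempty compact subsets of a fixed bounded set in $\mathbb R^d$.
Assume that the set $\{(g,v)\mid v\in V_g\}$ and the map $(g,v)\mapsto\Pi_{\conv V_g}v$ are Borel.

\begin{cor}
\label{cor:general}
Let $(G,F)$ have an unknown law, restricted only by $F\in V_G$.
Suppose that $L\ge2$ copies of $(G,F)$ and $L'\ge1$ copies of $G$ are observed, all independently.
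Then $\Fb$ is admissible for $E[F]$ if and only if $\conv V_g$ does not depend on $g$.
\end{cor}

\noindent
{\bf Proof.} \ \ The construction of a dominating estimator in the proof of Theorem \ref{thm:main} does not use the finiteness of $\Zc$.
Conversely, suppose that every hull equals $C$, and fix a sample point.
The observed responses lie in the convex hull of finitely many extreme points of $C$, and these extreme points belong to every $V_g$.
Take as cells the observed pairs, together with all pairs formed from an observed covariate and one of these extreme points.
The subgroups of this finite submodel have equal hulls.
By Proposition \ref{prp:bayes}(i) and the remark on orderings in Section \ref{sec:problem}, any estimator no worse than $\Fb$ equals $\Fb$ at the given sample point.
\hfill$\Box$

\section{Efficiency}
\label{sec:efficiency}
The reductions guaranteed for $\Fb$ in Section \ref{sec:dominance} are at most of order $L^{-2}$.
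We now show that they can be raised to the full first-order gain.
Let $q_i$ and $\mu_i$ be the proportion and the mean of subgroup $i$, and let
\[
B(p)=\sum_{i:\,q_i>0}q_i\|\mu_i-\mu\|^2
\]
be the variance between subgroups.
The usual benchmark in double sampling is the difference estimator
\[
\Fb+\frac1N\sum_{t=1}^N\mu_{G_t}-\frac1L\sum_{t=1}^L\mu_{G_t},
\]
which uses the unknown subgroup means.
Its risk is $R(\Fb,p)-(1/L-1/N)B(p)/(1-1/K)$.
Let $\sigma(p)$ be the maximum of $\min_kp_{z_k}$ over all witnesses $(z_1,\dots,z_s)$, and let $\sigma(p)=0$ if there are none.
Thus $\sigma(p)>0$ exactly when $p$ contains a witness.

\begin{thm}
\label{thm:efficiency}
There is a constant $M_0$, depending only on $(f_z)_{z\in\Zc}$, with the following property.
For all $L\ge2$, $L'\ge1$ and $m+1\le N\le K\le\infty$, there is an estimator $\delta^*$ such that
\begin{itemize}
\item[{\rm(i)}] $R(\delta^*,p)\le R(\Fb,p)$ for all $p$, with strict inequality whenever $\sigma(p)>0$;
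\item[{\rm(ii)}] whenever $\sigma(p)>L^{-1/4}$,
\[
R(\delta^*,p)\le R(\Fb,p)-\Big(\frac1L-\frac1N\Big)\big\{B(p)-M_0L^{-1/4}\big\}.
\]
\end{itemize}
If $\sigma$ is defined by strong witnesses instead, $\delta^*$ can be taken to be unbiased.
\end{thm}

Suppose that $L\to\infty$ and that the populations converge to one that contains a witness and has $B>0$.
Then $\delta^*$ recovers at least a fraction $1-o(1)$ of the benchmark gain, whatever the behavior of $L'$ and $K$.
At a population without a witness, no dominating estimator gains anything, by Proposition \ref{prp:bayes}(i).
This is the dichotomy announced in the introduction.
By Proposition \ref{prp:bayes}(ii), it also holds for unbiased estimators and strong witnesses.

The proof uses the familiar device of fitting a difference estimator on a pilot subsample.
The point is to bound the harm from a misleading pilot by a very small multiple of the same function $\omega$ that appears in (\ref{eq:slack}).

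\bigskip
\noindent
{\bf Proof of Theorem \ref{thm:efficiency}.} \ \ It suffices to consider $L\ge L_0$, where $L_0$ depends only on $(f_z)$.
For smaller $L$ we take $\delta^*=\delta_1$ and choose $M_0\ge L_0^{1/4}\sup_pB(p)$.

For $g=(g_1,\dots,g_m)\in\prod_iC_i$ and a probability vector $p$, let
\[
Q(g,p)=\operatorname{tr}\operatorname{Cov}_p(F_1)-\operatorname{tr}\operatorname{Cov}_p(F_1-g_{G_1}).
\]
Then $B(p)=\max_gQ(g,p)$, and the maximum is attained when $g_i=\mu_i$ for every occupied subgroup.
Choose $M>0$ such that $|Q|\le M$ and every $Q(g,\cdot)$ is $M$-Lipschitz for the maximum norm.
Then $B$ is also $M$-Lipschitz.

Let $\ell=\lceil L^{3/4}\rceil\le L/2$ and $\tau=L^{-1/4}$.
Let $\hat p$ be the empirical distribution of the pilot $Z_1,\dots,Z_\ell$.
Let $\hat g_i$ be the pilot mean in subgroup $i$, or $f_{(i,1)}$ if that subgroup is absent, so that $Q(\hat g,\hat p)=B(\hat p)$.
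Let $A$ be the event that $\hat p$ contains a witness and $B(\hat p)\ge2M\tau$.
Define
\[
\delta_2=\Fb+1_A\frac{L-\ell}L\Delta,\qquad
\Delta=\frac1{N-\ell}\sum_{t=\ell+1}^N\hat g_{G_t}-\frac1{L-\ell}\sum_{t=\ell+1}^L\hat g_{G_t}.
\]

Given the pilot, the later observations are a simple random sample from the population
\[
p'=p+\frac{\ell}{K-\ell}(p-\hat p).
\]
In particular, $\Delta$ has conditional mean zero and $\delta_2$ is unbiased.
In a population of size $K'$, the means of two variables over nested samples of sizes $k\le k'$ have covariance $(1/k'-1/K')/(1-1/K')$ times the covariance for one draw.
Using this formula conditionally in (\ref{eq:diff}), with $K'=K-\ell$, we obtain
\begin{align}
R(\Fb,p)-R(\delta_2,p)=\beta E[1_AQ(\hat g,p')], \label{eq:pilot}
\end{align}
where
\[
\beta=\Big(\frac{L-\ell}L\Big)^2\Big(\frac1{L-\ell}-\frac1{N-\ell}\Big)\Big(1-\frac1{K-\ell}\Big)^{-1},
\qquad
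\Big(1-\frac\ell L\Big)\Big(\frac1L-\frac1N\Big)\le\beta\le1 .
\]
On the event $\Omega=\{\|\hat p-p\|_\infty\le\tau\}$ we have $\|p'-\hat p\|_\infty\le2\tau$, and so
\begin{align}
Q(\hat g,p')\ge B(\hat p)-2M\tau\ge B(p)-3M\tau . \label{eq:good}
\end{align}
In particular, $1_AQ(\hat g,p')\ge0$ on $\Omega$.

Now condition on the cells in any $s$ specified pilot positions, where $0\le s\le m$.
The other $\ell-s$ pilot observations are a simple random sample from a population within $m/\ell$ of $p$ in the maximum norm.
Their empirical distribution is within $m/\ell$ of $\hat p$, and $2m/\ell\le\tau/2$ for large $L$.
By Hoeffding (1963, Theorems 1 and 4), a sample proportion from $k$ draws, with or without replacement, deviates from its mean by more than $t$ with probability at most $2e^{-2kt^2}$.
The conditional probability of $\Omega^c$ is therefore at most
\[
\eta_L=2|\Zc|\exp\{-(\ell-m)\tau^2/2\},
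\]
which tends to zero faster than any power of $1/L$.
A union bound over the positions of a witness gives $P(A\cap\Omega^c)\le\ell^m\eta_L\omega(p)$.
Thus, by (\ref{eq:pilot}),
\[
R(\delta_2,p)\le R(\Fb,p)+M\ell^m\eta_L\omega(p)\qquad\text{for all }p.
\]

Put $\delta^*=(1-1/L)\delta_2+\delta_1/L$.
By convexity and (\ref{eq:slack}),
\[
R(\delta^*,p)-R(\Fb,p)\le\Big\{M\ell^m\eta_L-\frac{\kappa}{L^3(L+1)^2}\Big\}\omega(p).
\]
The quantity in braces is negative for large $L$, which proves (i).

Suppose that $\sigma(p)>\tau$.
On $\Omega$, the pilot then contains a witness.
If $A$ occurs we use (\ref{eq:good}), and otherwise $B(p)\le B(\hat p)+M\tau<3M\tau$.
In either case, $1_AQ(\hat g,p')\ge B(p)-3M\tau$ on $\Omega$.
Hence, for large $L$,
\[
E[1_AQ(\hat g,p')]\ge B(p)-3M\tau-2M\eta_L\ge B(p)-4M\tau .
\]
If the right-hand side is negative, (ii) follows from (i) once $M_0\ge4M$.
Otherwise, convexity and (\ref{eq:pilot}) give
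\[
R(\Fb,p)-R(\delta^*,p)\ge\Big(1-\frac1L\Big)\Big(1-\frac\ell L\Big)\Big(\frac1L-\frac1N\Big)\{B(p)-4M\tau\}.
\]
Since $(1+\ell)/L\le3\tau$ and $B(p)\le M$, this proves (ii) once $M_0\ge7M$.

For the last assertion, use strong witnesses throughout and replace $\delta_1$ by the estimator of Theorem \ref{thm:unbiased}.
Both components of $\delta^*$ are then unbiased.
\hfill$\Box$

\section{Discussion}
\label{sec:discussion}
Once two individuals are fully classified, the admissibility of the sample mean depends on neither the sample sizes nor the sampling fraction.
It depends only on whether the subgroups have the same convex hull of possible values.
Moreover, wherever a dominating estimator can gain anything, it can asymptotically gain as much as the difference estimator based on the true subgroup means.

Several questions remain.
The constants in Theorem \ref{thm:efficiency} are not optimized, and the construction may need very large samples when the hulls are nearly equal.
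It would be useful to have a version tuned for moderate samples.
Theorem \ref{thm:populations} does not cover $N\le m$, and Corollary \ref{cor:general} does not cover unbounded ranges.
Finally, $\Fb$ and $\hat\mu_c$ are the two limits of the Bayes estimators under Dirichlet-multinomial priors, and their admissibility criteria differ.
We have not determined the criterion for the intermediate estimators.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Angelopoulos, A.N., Duchi, J.C. and Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
\item Aronow, P.M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
\item Brown, L.D. (1981). A complete class theorem for statistical problems with finite sample spaces. \emph{Ann. Statist.}, {\bf 9}, 1289--1300.
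\item Erol, H.S.M., Sula, E. and Zheng, L. (2023). On semi-supervised estimation of distributions. arXiv:2305.07955.
\item Hamura, Y. (2021). Bayesian shrinkage estimation for stratified count data. arXiv:2112.13245.
\item Hamura, Y. (2022a). Bayesian estimation of multinomial cell probabilities incorporating information from aggregated observations. arXiv:2205.03851.
\item Hamura, Y. (2022b). Bayesian estimation for the multivariate hypergeometric distribution incorporating information from aggregated observations. arXiv:2208.10975. Published in \emph{Jpn. J. Stat. Data Sci.}, doi:10.1007/s42081-023-00224-z.
\item Hodges, J.L. and Lehmann, E.L. (1950). Some problems in minimax point estimation. \emph{Ann. Math. Statist.}, {\bf 21}, 182--197.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, {\bf 58}, 13--30.
\item Hsuan, F.C. (1979). A stepwise Bayesian procedure. \emph{Ann. Statist.}, {\bf 7}, 860--868.
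\item Johnson, B.McK. (1971). On the admissible estimators for certain fixed sample binomial problems. \emph{Ann. Math. Statist.}, {\bf 42}, 1579--1587.
\item Joshi, V.M. (1965). Admissibility and Bayes estimation in sampling finite populations. II. \emph{Ann. Math. Statist.}, {\bf 36}, 1723--1729.
\item Joshi, V.M. (1977). A note on estimators in finite populations. \emph{Ann. Statist.}, {\bf 5}, 1051--1053.
\item Mani, P., Xu, P., Lipton, Z.C. and Oberst, M. (2025). No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.
\item Meeden, G. and Ghosh, M. (1983). Choosing between experiments: Applications to finite population sampling. \emph{Ann. Statist.}, {\bf 11}, 296--305.
\item Neyman, J. (1938). Contribution to the theory of sampling human populations. \emph{J. Amer. Statist. Assoc.}, {\bf 33}, 101--116.
\item Trybula, S. (1958). Some problems of simultaneous minimax estimation. \emph{Ann. Math. Statist.}, {\bf 29}, 245--253.
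\item Wilczynski, M. (1985). Minimax estimation for the multinomial and multivariate hypergeometric distributions. \emph{Sankhy\=a Ser. A}, {\bf 47}, 128--132.
\item Zhang, A., Brown, L.D. and Cai, T.T. (2019). Semi-supervised inference: General theory and estimation of means. \emph{Ann. Statist.}, {\bf 47}, 2538--2566.
\end{list}

\end{document}
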